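# POLYNOMIAL-TIME IMPULSIVE NOISE REMOVAL FOR IMAGES WITH ONE UNKNOWN ANNIHILATING FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data-driven tight frame methods learn their filters from the corrupted image, and they have been observed to lose their advantage under heavy impulsive noise. We prove that heavy noise can still be removed wherever one channel of an unknown frame vanishes on a large enough window. Consider a deterministic image with values in $[0,1]$, in any fixed dimension, that is annihilated on a window by an unknown nonzero filter of side length $m$. Each pixel is replaced independently with probability $\rho$. A sequence of linear programs recovers the central pixel to accuracy $\varepsilon$ with probability $1-\beta$. This holds for every $\rho<1$ if the level and the law of the impulses are known, and for every $\rho<1/2$ if their values are adversarial. The required window radius and the running time are polynomial in $m$, in $\log(1/(\varepsilon\beta))$ and in the inverse distance of $\rho$ from its threshold. No incoherence, frequency separation or conditioning is assumed. The recovery is stable in $L_1$ under model error, and exact after rounding for quantized images. The exponents are large, so the contribution is theoretical.

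*Mathematics subject classification:* 68U10, 94A08, 62G35.

*Key words:* Tight frame, Impulsive noise, Annihilating filter, Data-driven, Recovery guarantee.

## 1. Introduction

A data-driven tight frame is a bank of small filters, chosen so that its response to one given image is sparse. Cai et al. introduced the construction for Gaussian noise in [7], and Bao et al. analyzed its iteration in [4]. Chen and Wu [9] adapted it to impulsive noise through an $L_1$ fidelity and proved convergence to a stationary point. Their theorem does not relate this point to the clean image. Their experiments show the benefit of learning fading at high noise levels, which they attribute to the loss of structural information in the input.

This raises a basic question. When most pixels of a single image are wrong, can its filters still be learned efficiently, and well enough to restore it? The direct approaches are exponential in the filter size. An $m\times m$ patch is clean with probability $(1-\rho)^{m^2}$, and a search over filters has $m^2$ parameters. In [9], $m^2=256$.

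We answer the question positively when one channel of the frame vanishes locally. This means that $a*u=0$ on a window, where $u$ is the image and $a$ is an arbitrary unknown nonzero filter of size $m$. Corrupted positions are independent. Put $\gamma=(1-\rho)^2$ for impulses of a known law and level $\rho<1$, and $\gamma=1-2\rho$ for impulses of arbitrary values and level $\rho<1/2$. In fixed dimension, a window of radius

$$\Big(\frac{2m}{\gamma}\log\frac{3}{\varepsilon\beta}\Big)^{O(1)}$$

then suffices to compute its central pixel in polynomial time, to accuracy $\varepsilon$ and with probability $1-\beta$ (Corollary 5.1). This follows from an inequality valid for every image with values in $[0,1]$ (Theorem 5.1). Away from a boundary margin, the $L_1$ error is at most $\varepsilon$ plus $9/\gamma$ times the $L_1$ distance from $u$ to the images that have such a filter.

The closest earlier results fall into two groups. The first concerns sums of exponentials and low-rank Hankel matrices, which Jin and Ye [16] applied to impulsive noise in images. Chen and Chi [11] correct a small constant fraction of random errors under an incoherence condition. Other guarantees assume frequency separation [14], or incoherence and an error fraction that decreases with the rank [6]. Chen and De [8] reach every $\rho<1/2$ for $s$ integer frequencies with amplitudes bounded below, using about $s^2$ samples.

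The second group is the theory of adaptive filtering under Gaussian noise, developed by Juditsky and Nemirovski [17] and extended in [15, 21]. It covers all recurrences in one dimension. In higher dimensions, the pointwise bound of [17] needs reproducing filters of much smaller norm than a general difference equation admits.

Our class lies outside these results because one equation in $d\ge2$ variables has very many solutions. On $N$ pixels, a solution may contain about $mN^{1-1/d}$ frequencies, and it may be supported on a line that is far sparser than the noise. For unstructured matrices, separating dense errors from a spiky component of rank well above $\sqrt N$ is at least as hard as finding a planted clique [10]. In Section 6 we show that the usual convex model, in its periodic form, fails on our class at noise level 1% when $m=16$.

Our main tool is a dictionary of polynomial size that works for all filters at once (Theorem 3.1). For every $a$, a combination of its elements with small total weight reproduces every solution of $a*v=0$. We build it by covering the complex zeros of the symbol of $a$ with thin cells of bounded algebraic complexity. Used at two scales, it gives an iteration that halves the error at each step, up to the model error.

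Several ingredients come from earlier work. Fitting a reproducing filter under a convex constraint, and using that its residual solves the same equation, are ideas of [15, 17]. Our covering is in the spirit of Yomdin's parametrizations [5, 22], and it is cut into cells by the linearization used in range searching [1]. Dictionaries of thin shapes appear in geometric detection [2], and repeated refinement appears in robust polynomial regression [18]. Our fidelity term is related to the corrected losses of [3, 20].

The algorithm differs from that of [9], and we prove nothing about the latter. We also do not treat images whose nonzero coefficients are scattered with constant density in every channel.

Section 2 recalls the frame model and fixes the noise models. Section 3 presents the model and the algorithm. The dictionary is constructed in Section 4, and recovery is proved in Section 5. Section 6 gives examples and lower bounds, and Section 7 concludes.

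## 2. A Brief Review of Tight Frames and Annihilating Filters

The dimension $d$ is fixed, with $d=2$ for ordinary images. The constants $c$, $C$, $C_1$ and those in $O(\cdot)$ depend only on $d$. We write $|x|$ for the maximum norm and set $B_j=\{x\in\mathbb Z^d:|x|\le j\}$. For a finite set $\Lambda\subset\mathbb Z^d$, let

$$\Lambda^{(j)}=\{x:\ x+B_j\subset\Lambda\},$$

so that $(\Lambda^{(i)})^{(j)}=\Lambda^{(i+j)}$. Functions on subsets of $\mathbb Z^d$ are extended by zero. We denote by $\|f\|_{1,\Gamma}$ the sum of $|f|$ over $\Gamma$, and by $\|f\|_{0,\Gamma}$ the number of nonzero values of $f$ in $\Gamma$. The unit impulse at $y$ is $\delta_y$, and $\delta=\delta_0$.

A *filter of size $m$* is a real function $a$ supported in $\{0,\dots,m-1\}^d$. Its symbol is the polynomial $a(z)=\sum_xa(x)z^x$. Nonzero filters $a_1,\dots,a_r$ generate a tight frame if $Wu=(a_i*u)_{i=1}^r$ satisfies $W^{\mathrm T}W=I$. In that case $\sum_i\|a_i\|_2^2=1$. After the coefficients are eliminated, the model of [7] on a region $\Gamma$ minimizes

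$$J_\Gamma(W,u)=\sum_{i=1}^r\sum_{x\in\Gamma}\min\{(a_i*u)(x)^2,\tau\}\tag{2.1}$$

over such frames, where $\tau>0$.

Every nonzero filter can be rescaled and completed to one of the orthogonal filter banks used in [7, 9]. Thus an image has a vanishing channel in some frame exactly when it has an annihilating filter. Examples are polynomials, sinusoids of arbitrary frequencies and discrete harmonic functions. So are all images invariant under a nonzero lattice translation, including straight edges and lines of rational slope. A sum of such images is annihilated by the convolution of their filters.

Let $u:\Lambda\to[0,1]$ be deterministic, and let $N=\#\Lambda$. Each pixel belongs to a set $\Omega$ independently with probability $\rho$. We observe $g:\Lambda\to[0,1]$ with $g=u$ outside $\Omega$, and we do not observe $\Omega$. We consider two models.

**N1** (Known law). The values of $g$ on $\Omega$ are independent draws from a law $\nu$ on $[0,1]$. Both $\nu$ and $\rho<1$ are known. We set $\gamma=(1-\rho)^2$.

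**N2** (Arbitrary values). The values of $g$ on $\Omega$ may depend in any way on $u$ and $\Omega$. The level $\rho<1/2$ is known. We set $\gamma=1-2\rho$.

Model N1 includes both salt-and-pepper noise and random-valued noise.

## 3. The Proposed Model and Algorithm

### 3.1. The proposed model

The plain $L_1$ fidelity is in general biased when $\rho>1/2$. A linear correction removes the bias. Under N1, let $F(s)=\mathbb E\,\mathrm{sign}(s-Z)$, where $Z\sim\nu$ and $\mathrm{sign}\,0=0$. Define

$$\mathcal L_x(s)=\begin{cases}(1-\rho)|s-g(x)|-\rho F(g(x))\,s,&\text{under N1},\\ |s-g(x)|,&\text{under N2},\end{cases}\tag{3.1}$$

and put $\mathcal L_\Gamma(z)=\sum_{x\in\Gamma}\mathcal L_x(z(x))$.

**Proposition 3.1.** *There are independent random pairs $(\alpha_x,\kappa_x)$ with $|\alpha_x|+|\kappa_x|\le1$, $\mathbb E\alpha_x=\gamma$ and $\mathbb E\kappa_x=0$, such that*

$$\mathcal L_x(u(x)+s)-\mathcal L_x(u(x))\ge\alpha_x|s|+\kappa_xs\quad\text{for all }s\in\mathbb R.$$

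*Proof.* Under N2, take $\kappa_x=0$, with $\alpha_x=-1$ on $\Omega$ and $\alpha_x=1$ elsewhere. Under N1, take

$$(\alpha_x,\kappa_x)=\begin{cases}\big(1-\rho,\ -\rho F(u(x))\big),&x\notin\Omega,\\ \big(0,\ (1-\rho)\,\mathrm{sign}(u(x)-g(x))-\rho F(g(x))\big),&x\in\Omega.\end{cases}$$

The inequality follows from the convexity of the absolute value. For independent $Z,Z'\sim\nu$ we have $\mathbb EF(Z')=\mathbb E\,\mathrm{sign}(Z'-Z)=0$. Hence

$$\mathbb E\kappa_x=-(1-\rho)\rho F(u(x))+\rho(1-\rho)F(u(x))=0.$$

The other properties are immediate. $\square$

The regularizer is built from the following theorem, which is proved in Section 4.

**Theorem 3.1.** *There is an integer $c=c(d)\ge1$ with the following property. For all integers $m\ge1$ and $k\ge(2m)^c$, one can compute in time $k^{O(1)}$ a set $\mathcal D_k$ of at most $k^c$ rational functions on $B_k$, each of $\ell_2$ norm at most one. Put*

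$$\mathcal K_k=\Big\{\sum_{\psi\in\mathcal D_k}t_\psi\psi:\ \sum_\psi|t_\psi|\le1\Big\}.$$

*If $0<\eta\le1$ and $k\ge(2m/\eta)^c$, then for every nonzero filter $a$ of size $m$ there are $\varphi\in\eta\mathcal K_k$ and a real $b$ supported in $B_k$ such that*

$$\delta-\varphi=a*b.\tag{3.2}$$

Here "rational" means rational-valued. The set $\mathcal D_k$ depends on $d$, $m$ and $k$, but not on $a$. By (3.2), $\varphi*v=v$ for every solution of $a*v=0$.

Given $\varepsilon,\beta\in(0,1)$, choose

$$\lambda=\Big\lceil6\sqrt{\log(4N^{c+3}/\beta)}\Big\rceil,\qquad\eta=\frac{\gamma}{8\lambda},\tag{3.3}$$

and the two scales

$$k=\lceil(2m/\eta)^c\rceil,\quad H=(2k+1)^d,\quad K=\lceil(4mH/\eta)^c\rceil,\quad P=(2K+1)^d.\tag{3.4}$$

Then $m\le k\le K$. With $\mathcal D=\mathcal D_k\cup\mathcal D_K$, define the seminorm

$$\mathcal R_\Gamma(f)=\min_{\{y_\psi\}}\ \lambda\sum_{\psi\in\mathcal D}\|y_\psi\|_1+2\Big\|f-\sum_{\psi\in\mathcal D}\psi*y_\psi\Big\|_{1,\Gamma}.\tag{3.5}$$

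The coefficient maps $y_\psi$ may be taken to be supported in $\Gamma+B_K$.

### 3.2. An iterative algorithm

The algorithm alternates between learning a filter from the current image and fitting the data near the filtered image. Each round gives up a boundary layer. Set

$$T=\lceil\log_2(3N/\varepsilon)\rceil,\quad R=3KT,\quad\Lambda_t=\Lambda^{(3Kt)},\quad\Gamma_t=\Lambda_t^{(2k)}.$$

We assume $\Lambda^{(R)}\ne\emptyset$, since otherwise there is nothing to estimate. Consequently $K,P,T\le N$.

---

**Algorithm 3.1.** Alternating filter learning and impulse removal

**Input:** The image $g$, the noise model, and $m,\varepsilon,\beta$.

**Output:** An image $\hat u$ on $\Lambda^{(R)}$.

1. Construct $\mathcal D_k$ and $\mathcal D_K$, and set $z_0=g$.
2. For $t=0,\dots,T-1$, compute

$$\varphi_t\in\arg\min_{\varphi\in\eta\mathcal K_k}\|z_t-\varphi*z_t\|_{1,\Gamma_t},\tag{3.6a}$$

$$\tilde z_{t+1}\in\arg\min_{z:\Lambda_{t+1}\to[0,1]}\ \mathcal L_{\Lambda_{t+1}}(z)+\mathcal R_{\Lambda_{t+1}}(z-\varphi_t*z_t),\tag{3.6b}$$

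   and obtain $z_{t+1}$ by rounding $\tilde z_{t+1}$ down to multiples of $2^{-T}$.

3. Return $\hat u=z_T$.

---

Both sub-problems are linear programs of size $N^{O(1)}$, with an exponent that does not depend on $m$ or $\rho$. The rounding prevents growth of the bit length. The running time is therefore polynomial when $g$, $\rho$ and, under N1, the numbers $F(g(x))$ are given as rationals.

## 4. Construction of the Dictionary

For $\zeta\in\mathbb C^d$, let $e(\zeta)=(e^{2\pi i\zeta_1},\dots,e^{2\pi i\zeta_d})$. Let $\mathbb G_M=\{0,1/M,\dots,(M-1)/M\}^d$, and put $\mu(S)=\#S/M^d$ for $S\subset\mathbb G_M$.

A *$q$-cell* is a subset of $\mathbb G_M$ defined by at most $q$ real polynomial inequalities, strict or weak, each of degree at most $q$. Given a polynomial $a$, a point $\xi\in\mathbb G_M$ is *$w$-singular* if $a(e(\zeta))=0$ for some $\zeta\in\mathbb C^d$ with $|\zeta-\xi|<w$.

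We first cover the singular points by cells whose complexity does not depend on the degree of $a$.

**Lemma 4.1.** *There are positive integers $q_d$ and $c_d$ with the following property. Let $a$ be a nonzero complex polynomial in $d$ variables of degree at most $n$, where $n\ge1$. Let $0<\eta\le1$, $w=(\eta/(2n))^{c_d}$ and $M\ge1/w$. Then some set $E\subset\mathbb G_M$ contains all $w$-singular points and satisfies*

$$1_E=\sum_{j=1}^J\pm1_{S_j},\qquad J\le1/w,\qquad\sum_{j=1}^J\sqrt{\mu(S_j)}\le\eta,\tag{4.1}$$

*where the $S_j$ are $q_d$-cells.*

*Proof.* We use induction on $d$, and call the last sum in (4.1) the cost.

For $d=1$, write the nonzero roots of $a$ as $e(\theta_j)$. Let $E$ consist of the grid points at distance less than $w$ from some $\mathrm{Re}\,\theta_j$ modulo one. It is a disjoint union of at most $n+1$ intervals, and $\mu(E)\le3nw$. Its cost is at most $(n+1)\sqrt{3nw}$, so $q_1=2$ and $c_1=4$ suffice.

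Let $d\ge2$. Write $z=(z',z_d)$ and $\xi=(\xi',\xi_d)$, and put $X=2n/\eta\ge2$.

*Step 1: the degenerate fibers.* Factor $a$ into irreducible polynomials. Let $a_0(z')$ be the product of the factors that do not involve $z_d$. Let $p$ be the product of the distinct remaining factors, omitting $z_d$ itself. For $z_d\ne0$, the polynomials $a$ and $a_0p$ have the same zeros. By Gauss's lemma, $p$ is square-free over $\mathbb C(z')$. Also $p(z',0)\not\equiv0$.

Let $\Delta(z')$ be the product of $a_0$, $p(z',0)$, and the leading coefficient and discriminant of $p$ with respect to $z_d$. The discriminant is taken to be one if $p$ has degree at most one in $z_d$. Then $\Delta\ne0$ and $\deg\Delta\le3n^2$.

Apply the induction hypothesis to $\Delta$ with parameters $3n^2$ and $\eta/2$. It gives a radius $w'$ with $X^{-O(1)}\le w'\le1/12$, and a set $E'$ with at most $1/w'$ terms and cost at most $\eta/2$. We shall choose $w\le w'$, so that $M$ is large enough for this.

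*Step 2: the roots vary slowly.* Partition $[0,1)^{d-1}$ into half-open cubes of side $\ell\le w'/8$, with $\ell$ chosen below. Consider a cube $I$ that contains a grid point $\xi_I\notin E'$.

On the polydisc $U=\{|\zeta'-\xi_I|<w'\}$, the function $\Delta(e(\zeta'))$ does not vanish. Hence $p(e(\zeta'),\cdot)$ has constant degree there, and its roots are simple and nonzero. As $U$ is simply connected, these roots have the form $\exp(2\pi i\theta_j(\zeta'))$ for at most $n$ holomorphic functions $\theta_j$.

We claim that on the concentric polydisc $U_0$ of radius $w'/2$,

$$|\theta_j(\zeta')-\theta_j(\zeta'')|\le C_1n|\zeta'-\zeta''|/w'.\tag{4.2}$$

Fix a point of $U_0$, and let only its $l$-th coordinate vary, over a disc of radius $w'/2$. Then $\theta_j$ becomes a function $\theta$ of one variable.

Suppose that the image of $\theta$ contains a disc of radius greater than $n$, with center $s$. Then $\theta$ takes the values $s,s+1,\dots,s+n$. The map $\zeta_l\mapsto e^{2\pi i\zeta_l}$ is injective on its domain. Thus $p(z',e^{2\pi is})$, as a polynomial in $z_l$, has $n+1$ zeros and vanishes identically. So the constant $e^{2\pi is}$ is one of the roots throughout the disc. The roots are continuous and never meet, and this one agrees with $e^{2\pi i\theta}$ somewhere. Hence they agree everywhere and $\theta$ is constant, a contradiction.

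Theorem A.1 now gives $|\partial_l\theta_j|=O(n/w')$ on $U_0$, which proves (4.2).

*Step 3: thin slabs.* Let $Q_j$ be the Taylor polynomial of $\theta_j$ at $\xi_I$ of degree $2d-1$. By (4.2), $|\theta_j-\theta_j(\xi_I)|\le C_1n/2$ on $U_0$. Cauchy's estimates on complex lines through $\xi_I$ give

$$|\theta_j-Q_j|\le h/2\ \text{ on }I,\qquad h:=2C_1n(2\ell/w')^{2d}.$$

We impose the conditions

$$h\le\tfrac12,\qquad C_1n\ell/w'\le\tfrac12,\tag{4.3}$$

$$w\le\ell,\qquad(1+C_1n/w')\,w\le h/2.\tag{4.4}$$

Let $\xi$ be $w$-singular with $\xi'\in I$, and let $\zeta$ be a corresponding zero. Then $\zeta'\in U_0$ and $a_0(e(\zeta'))\ne0$. Therefore $\zeta_d=\theta_j(\zeta')+s$ for some $j$ and some integer $s$. By (4.2) and (4.4),

$$\xi'\in I,\qquad|\xi_d-\mathrm{Re}\,Q_j(\xi')-s|\le h.\tag{4.5}$$

By (4.3), $\mathrm{Re}\,Q_j$ varies by at most one on $I$. Since $0\le\xi_d<1$, at most four integers $s$ can occur for each $j$.

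Let $E_I$ be the union of these at most $4n$ slabs in $\mathbb G_M$. Each slab has at most $2hM+1\le3hM$ points above any $\xi'$. Thus $\mu(E_I)\le12nh$.

*Step 4: cutting the slabs into cells.* Map $\xi$ to the vector formed by $\xi_d$ and all monomials in $\xi'$ of degrees $1,\dots,2d-1$. This vector lies in $[0,1]^D$, where $D$ depends only on $d$. The slab boundaries become at most $8n$ hyperplanes.

By Theorem A.3, these hyperplanes and the facets of the cube divide it into $O(n^D)$ faces. The simplices of the barycentric subdivision correspond to chains of at most $D+1$ faces, so there are $(2n)^{O(1)}$ of them. Their relative interiors partition the cube. Each lies wholly inside or outside each lifted slab, and each is defined by at most $2D+1$ linear inequalities. Pulling back and adding the inequalities for $I$, we write $E_I$ as a disjoint union of $(2n)^{O(1)}$ cells of complexity $O(1)$.

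Let $E''$ be the disjoint union of the sets $E_I$ over the cubes considered. Regard $E'$ as a cylinder in $\mathbb G_M$, and put $E=E'\cup E''$. This set contains every $w$-singular point, and

$$1_E=1_{E'}+1_{E''}-1_{E'}1_{E''}.$$

The first term costs at most $\eta/2$. The other two expand into at most $X^{O(1)}\ell^{-(d-1)}$ signed indicators of $q_d$-cells, for a suitable $q_d$. Each of these cells lies in some $E_I$. Their total cost is therefore at most

$$X^{O(1)}\ell^{-(d-1)}\sqrt{12nh}\le X^{O(1)}\ell,\tag{4.6}$$

with exponents that do not depend on $\ell$.

Take $1/\ell=\lceil X^A\rceil$, where $A=A(d)$ is so large that $\ell\le w'/8$, (4.3) holds, and (4.6) is at most $\eta/2$. Then $1/h$ and the total number $J$ of terms are at most $X^{O(1)}$. Finally, choose $c_d$ so large that $w=X^{-c_d}$ satisfies (4.4) and $J\le1/w$. $\square$

The remaining frequencies are treated with a smooth window. Put $n=dm$ and $n_0=2(d+1)n$. For $k\ge2n_0$, let $\sigma=\lfloor k/(2n_0)\rfloor$, and let $G$ be the $n_0$-fold convolution of the uniform distribution on $B_\sigma$.

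Since $n_0$ is even, the Cauchy–Schwarz inequality shows that $G$ is largest at the origin. The window $\omega=G/G(0)$ is supported in $|x|\le k/2$ and satisfies

$$0\le\omega\le1,\qquad\omega(0)=1,\qquad\|\omega\|_1\le(3n_0\sigma)^d.$$

Let $\mathcal T_j$ be convolution with the impulse at the $j$-th unit vector, and let $\nabla_j=\mathcal T_j-1$. Applying each difference to a separate factor of $G$ gives

$$\|\nabla^\alpha\omega\|_1\le\sigma^{-\|\alpha\|_1}\|\omega\|_1\quad\text{for multi-indices with }\|\alpha\|_1\le n_0.\tag{4.7}$$

Write $\omega_\xi(x)=\omega(x)e^{-2\pi i\xi\cdot x}$.

**Lemma 4.2.** *Let $a$ be a nonzero filter of size $m$, and let $0<w\le1/2$ and $\sigma\ge4dn/w$. If $\xi$ is not $w$-singular, then $\omega_\xi=a*b_\xi+r_\xi$, where $b_\xi$ and $r_\xi$ are complex functions supported in $B_k$ and*

$$\|r_\xi\|_1\le2(3n_0)^d(2dn/w)^{d+1}/\sigma.\tag{4.8}$$

*Proof.* Put $z=e(\xi)$ and

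$$p(y)=a\big(z_1(1+y_1),\dots,z_d(1+y_d)\big)/a(z).$$

Then $p(0)=1$ and $\deg p\le n$. Moreover $p$ has no zero with $|y|\le w$, because $|\log(1+y_j)|\le2|y_j|$ there. Factoring the one-variable polynomial $t\mapsto p(ty)$ gives

$$|p(y)-1|\le(1+|y|/w)^n-1<1\quad\text{for }|y|\le w_0:=w/(2n).$$

The polynomial $f=(1-p)^{d+1}$ has degree at most $n_0$ and no terms of degree below $d+1$. By Cauchy's estimates, its coefficient of $y^\alpha$ has modulus at most $w_0^{-\|\alpha\|_1}$. There are at most $d^j$ multi-indices of order $j$. Hence (4.7) yields

$$\|f(\nabla)\omega\|_1\le\|\omega\|_1\sum_{j\ge d+1}\Big(\frac d{w_0\sigma}\Big)^j\le2(3n_0\sigma)^d\Big(\frac d{w_0\sigma}\Big)^{d+1},$$

which is the right-hand side of (4.8).

Define $r_\xi=(1-a(\mathcal T)/a(z))^{d+1}\omega_\xi$. Moving the modulation through the shifts gives

$$r_\xi(x)=e^{-2\pi i\xi\cdot x}(f(\nabla)\omega)(x),$$

so (4.8) holds. The operator $a(\mathcal T)$ is convolution with $a$, and $1-(1-t)^{d+1}$ is divisible by $t$. Therefore $\omega_\xi-r_\xi=a*b_\xi$. Both $b_\xi$ and $r_\xi$ are supported in $|x|\le k/2+(d+1)m\le k$. $\square$

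*Proof of Theorem 3.1.* Take $M=2k+1$. For each $q_d$-cell $S$, let

$$\psi_S=M^{-d}\,\mathrm{Re}\sum_{\xi\in S}\omega_\xi.$$

Parseval's identity on $B_k$ gives $\|\psi_S\|_2\le\sqrt{\mu(S)}$. Form a preliminary dictionary from the functions $\psi_S/\sqrt{\mu(S)}$ with $S\ne\emptyset$ and the impulses $\delta_y$ with $y\in B_k$.

The sign patterns on $\mathbb G_M$ of polynomials of degree at most $q_d$ are the faces of an arrangement of $M^d$ hyperplanes in a space of fixed dimension. By Theorem A.3, there are $k^{O(1)}$ cells, and they can be listed in time $k^{O(1)}$.

Given $a$ and $\eta$, apply Lemma 4.1 with $\eta/4$. If $c$ is large enough, then $k\ge(2m/\eta)^c$ implies that $M\ge1/w$, that Lemma 4.2 applies, and that (4.8) is at most $\eta/4$. Since $\delta=M^{-d}\sum_\xi\omega_\xi$, we obtain $\delta=\varphi+a*b$ with

$$\varphi=\sum_j\pm\psi_{S_j}+M^{-d}\,\mathrm{Re}\sum_{\xi\notin E}r_\xi,\qquad b=M^{-d}\,\mathrm{Re}\sum_{\xi\notin E}b_\xi.$$

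Expand the second part of $\varphi$ in unit impulses. Then $\varphi$ is a combination of preliminary elements with total absolute weight at most $\eta/2$.

To obtain $\mathcal D_k$, keep the impulses, and replace each entry of the other elements by a rational of no larger modulus, with error at most $M^{-d}$. Each preliminary element is within $\ell_1$ distance one of its replacement, so it lies in $2\mathcal K_k$. Hence $\varphi\in\eta\mathcal K_k$. Increasing $c$ if necessary gives $\#\mathcal D_k\le k^c$. $\square$

## 5. Convergence Analysis

We show that the iterates of Algorithm 3.1 approach the clean image. Probability enters only in the first lemma. That lemma is uniform over all perturbations, which allows the same data to be used in every round.

**Lemma 5.1.** *With probability at least $1-\beta$, for all $1\le t\le T$ and all $f:\Lambda_t\to\mathbb R$,*

$$\mathcal L_{\Lambda_t}(u+f)-\mathcal L_{\Lambda_t}(u)\ge\gamma\|f\|_{1,\Lambda_t}-\mathcal R_{\Lambda_t}(f).\tag{5.1}$$

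*Proof.* Fix $t$. With the pairs of Proposition 3.1, put $h_x(s)=\alpha_x|s|+\kappa_xs$ and

$$V(f)=\sum_{x\in\Lambda_t}\big(\gamma|f(x)|-h_x(f(x))\big).$$

The summands are independent and centered. The function $V$ is positively homogeneous, and it is $2$-Lipschitz for $\|\cdot\|_{1,\Lambda_t}$.

Let $\mathcal A$ be the set of nonzero restrictions to $\Lambda_t$ of translates of elements of $\mathcal D$. These vectors have $\ell_2$ norm at most one, and $\#\mathcal A\le2K^cNP\le2N^{c+2}$. Let $\mathcal B$ be the convex hull of $\pm\mathcal A$, and let $Y=\sup_{\mathcal B}|V|$.

Take independent copies $h'_x$ of $h_x$ and independent random signs $\vartheta_x$. Each function $(h'_x-h_x)/2$ is $1$-Lipschitz and vanishes at zero. For $s>0$, Jensen's inequality, symmetry and Theorem A.2 give

$$\begin{aligned}\mathbb Ee^{sY}&\le\mathbb E\exp\Big(s\sup_{f\in\mathcal B}\Big|\sum_x\vartheta_x(h'_x-h_x)(f(x))\Big|\Big)\\&\le\mathbb E\exp\Big(4s\max_{\psi\in\mathcal A}|\langle\vartheta,\psi\rangle|\Big)\le2(\#\mathcal A)\,e^{8s^2}.\end{aligned}$$

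Taking $s=\lambda/16$, we get $\mathbb P(Y>\lambda)\le4N^{c+2}e^{-\lambda^2/32}\le\beta/N$.

If $Y\le\lambda$, homogeneity and the Lipschitz bound give $|V(f)|\le\mathcal R_{\Lambda_t}(f)$ for all $f$. Proposition 3.1 then yields (5.1). A union bound over the $T\le N$ regions finishes the proof. $\square$

For a nonzero filter $a$ of size $m$ and a function $v:\Lambda\to\mathbb R$, define the model error

$$\mathcal E(a,v)=\|u-v\|_{1,\Lambda}+P^3\|v\|_\infty\|a*v\|_{0,\Lambda^{(m)}}.\tag{5.2}$$

The second term is zero when $a$ annihilates $v$. Let $\mathsf e_t=\|z_t-u\|_{1,\Lambda_t}$.

**Lemma 5.2.** *For all such $a$ and $v$, and all $0\le t<T$,*

$$\mathcal R_{\Lambda_{t+1}}(u-\varphi_t*z_t)\le2\lambda\eta\big(\mathsf e_t+\mathcal E(a,v)\big)+2\mathcal E(a,v).$$

*Proof.* By Theorem 3.1 and (3.4), there are a short filter $\varphi^\circ\in\eta\mathcal K_k$ and a long filter $\Phi\in\frac\eta{2H}\mathcal K_K$, each satisfying (3.2) at its own scale. Every $\varphi\in\eta\mathcal K_k$ obeys $\|\delta-\varphi\|_1\le1+\sqrt H\le H$. Likewise $\|\delta-\Phi\|_1\le P$.

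Put $s=\|v\|_\infty\|a*v\|_{0,\Lambda^{(m)}}$. On $\Lambda^{(m+k)}$, the function $(\delta-\varphi^\circ)*v=b*(a*v)$ can be nonzero only within distance $k$ of a point of $\Lambda^{(m)}$ where $a*v\ne0$. It is bounded by $H\|v\|_\infty$. The same argument applies to $\Phi$, so

$$\|(\delta-\varphi^\circ)*v\|_{1,\Lambda^{(m+k)}}\le H^2s,\qquad\|(\delta-\Phi)*v\|_{1,\Lambda^{(m+K)}}\le P^2s.\tag{5.3}$$

Let $f=(z_t-v)1_{\Lambda_t}$ and $h=(\delta-\varphi_t)*v$. The filter $\varphi^\circ$ is feasible in (3.6a), and $\Gamma_t\subset\Lambda^{(m+k)}$. Hence

$$\|(\delta-\varphi_t)*z_t\|_{1,\Gamma_t}\le\|(\delta-\varphi^\circ)*z_t\|_{1,\Gamma_t}\le H\|f\|_1+H^2s.$$

On $\Gamma_t$ we have $h=(\delta-\varphi_t)*(z_t-f)$, and therefore

$$\|h\|_{1,\Gamma_t}\le2H\|f\|_1+H^2s.\tag{5.4}$$

The long filter will cancel the factor $H$ in (5.4). Since $\Lambda_{t+1}+B_K\subset\Gamma_t$, the following identity holds on $\Lambda_{t+1}$:

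$$u-\varphi_t*z_t=\big[-\varphi_t*f+\Phi*(h1_{\Gamma_t})\big]+\big[(u-v)+(\delta-\Phi)*h\big].\tag{5.5}$$

The first bracket has the form $\sum_\psi\psi*y_\psi$ with

$$\sum_\psi\|y_\psi\|_1\le\eta\|f\|_1+\frac\eta{2H}\|h\|_{1,\Gamma_t}\le2\eta\|f\|_1+\frac{\eta Hs}2\le2\eta\big(\mathsf e_t+\mathcal E(a,v)\big).$$

For the second bracket, convolutions commute, so $(\delta-\Phi)*h=(\delta-\varphi_t)*(\delta-\Phi)*v$. We also have $\Lambda_{t+1}+B_k\subset\Lambda^{(m+K)}$. By (5.3), the $\ell_1$ norm of this bracket on $\Lambda_{t+1}$ is at most

$$\|u-v\|_{1,\Lambda}+HP^2s\le\mathcal E(a,v).$$

Inserting the decomposition (5.5) in (3.5) proves the lemma. $\square$

The two lemmas combine into the main result.

**Theorem 5.1.** *Let $d$ be fixed, let $\Lambda\subset\mathbb Z^d$ have $N$ points, and let $u:\Lambda\to[0,1]$ be any image observed under N1 or N2. Let $m\ge1$ and $\varepsilon,\beta\in(0,1)$. With probability at least $1-\beta$, the output of Algorithm 3.1 satisfies*

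$$\|\hat u-u\|_{1,\Lambda^{(R)}}\le\frac9\gamma\,\inf_{a,v}\Big(\|u-v\|_{1,\Lambda}+P^3\|v\|_\infty\|a*v\|_{0,\Lambda^{(m)}}\Big)+\varepsilon.\tag{5.6}$$

*The infimum runs over all nonzero filters $a$ of size $m$ and all $v:\Lambda\to\mathbb R$. Here*

$$K\le P\le\Big(\frac{2m}\gamma\log\frac{3N}\beta\Big)^{C},\qquad R=3K\lceil\log_2(3N/\varepsilon)\rceil.$$

*The algorithm solves $2\lceil\log_2(3N/\varepsilon)\rceil$ linear programs of size $N^{O(1)}$.*

*Proof.* The bounds on the parameters follow from (3.3) and (3.4). Work on the event of Lemma 5.1, and fix $a$ and $v$. Write $p=\varphi_t*z_t$ and $\tilde z=\tilde z_{t+1}$, and omit the subscript $\Lambda_{t+1}$. Since $u$ is feasible in (3.6b),

$$\gamma\|\tilde z-u\|_1-\mathcal R(\tilde z-u)\le\mathcal L(\tilde z)-\mathcal L(u)\le\mathcal R(u-p)-\mathcal R(\tilde z-p).$$

The triangle inequality for $\mathcal R$ gives $\gamma\|\tilde z-u\|_1\le2\mathcal R(u-p)$.

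We now apply Lemma 5.2, use $4\lambda\eta/\gamma=1/2$ and $\gamma\le1$, and add the rounding error. This gives

$$\mathsf e_{t+1}\le\frac12\,\mathsf e_t+\frac9{2\gamma}\,\mathcal E(a,v)+N2^{-T}.$$

As $\mathsf e_0\le N$, it follows that $\mathsf e_T\le9\mathcal E(a,v)/\gamma+3N2^{-T}$, and the last term is at most $\varepsilon$. The event does not depend on $a$ or $v$, so we may take the infimum. $\square$

Running the algorithm on a window around each pixel allows the unknown filter to change from place to place.

**Corollary 5.1.** *Assume N1 or N2. For a suitable $C=C(d)$, let*

$$R_0=\Big\lceil\Big(\frac{2m}\gamma\log\frac3{\varepsilon\beta}\Big)^{C}\Big\rceil.$$

*Call a pixel $x$ regular if $x+B_{R_0}$ lies in the image domain and $a*u=0$ on $x+B_{R_0-m}$ for some nonzero filter $a$ of size $m$.*

1. *For each regular $x$, Algorithm 3.1 on $x+B_{R_0}$ gives $|\hat u(x)-u(x)|\le\varepsilon$ with probability at least $1-\beta$.*
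2. *Suppose that $u$ has $N_0$ pixels and values in $\{0,1/L,\dots,1\}$. Take $\varepsilon=1/(3L)$ and $\beta=\beta_0/N_0$. With probability at least $1-\beta_0$, rounding to the nearest gray level restores every regular pixel exactly.*

*Proof.* Put $X=2m\gamma^{-1}\log(3/(\varepsilon\beta))\ge2$. The window has $N=(2R_0+1)^d$ points, so $\log N=O(C\log X)$. Its margin therefore satisfies $R\le(CX)^{O(1)}$, with an exponent independent of $C$. Thus $R\le R_0$ when $C$ is large enough. Part 1 is now (5.6) with $v=u$. Part 2 follows by a union bound. $\square$

We next return to the frame model. The existence of one sufficiently sparse frame guarantees recovery, and every frame then has nearly the same cost on the restored image as on the clean one.

**Corollary 5.2.** *On the event of Theorem 5.1, let $W$ be any tight frame with $r$ filters of size $m$. Let $\|Wu\|_0$ count its nonzero coefficients on $\Lambda^{(m)}$. Then*

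$$\|\hat u-u\|_{1,\Lambda^{(R)}}\le\varepsilon_W:=\frac{9P^3}{\gamma r}\|Wu\|_0+\varepsilon.$$

*Moreover, with $\Gamma=\Lambda^{(R+m)}$, every tight frame $W'$ with $r'$ filters of size $m$ satisfies*

$$|J_\Gamma(W',\hat u)-J_\Gamma(W',u)|\le2\sqrt{\tau r'm^d}\ \varepsilon_W.$$

*Proof.* For the first bound, use (5.6) with $v=u$ and the sparsest channel of $W$. For the second, the function $s\mapsto\min\{s^2,\tau\}$ is $2\sqrt\tau$-Lipschitz. The filters of $W'$ satisfy $\sum_i\|a'_i\|_1\le\sqrt{r'm^d}$ by the Cauchy–Schwarz inequality. Young's inequality completes the proof. $\square$

For instance, suppose that one channel of an $n\times n$ image has only $O(n)$ nonzero coefficients, as happens when they lie along edges. Fix $m$ and an admissible $\rho$, and take $\varepsilon=\beta=1/n$. Outside a margin of polylogarithmic width, the total error is then $O(n(\log n)^{O(1)})$, although about $\rho n^2$ pixels were replaced.

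## 6. Examples and Lower Bounds

Let $m\ge2$ and $p=m-1$. Let $u_1$ be the indicator of the dotted line $\{(jp,0,\dots,0):j\in\mathbb Z\}$. The filter $\delta-\delta_{(p,0,\dots,0)}$ has size $m$, and it annihilates $u_1$ and all constants.

**Proposition 6.1.**

1. *If impulse values are arbitrary and $\rho\ge1/2$, no estimator has error below $1/2$ at a given pixel, with probability above $1/2$, for both constant images $0$ and $1$.*
2. *Assume N1 with $0<\rho<1$. Suppose that an estimator using $B_{R_0}$ has error below $1/2$ at the origin, with probability at least $1-\beta$, for both $0$ and $u_1$. Then*
$$\frac{2R_0}{m-1}+1\ge\frac{\log(1/(2\beta))}{\log(1/\rho)}.$$
3. *Regard $u_1$ as a periodic $n\times n$ image, where $p$ divides $n$. Corrupt it by symmetric salt-and-pepper noise of fixed level $\rho>2/p^2$, and let $\mathcal F$ be the unitary Fourier transform. With probability tending to one as $n\to\infty$, there is no $\tau\ge0$ for which $u_1$ minimizes*
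$$\|v-g\|_1+\tau\|\mathcal Fv\|_1.\tag{6.1}$$

*Proof.* For Part 1, flip each pixel of $\Omega$ with probability $1/(2\rho)$. Both images then produce independent fair bits.

For Part 2, use the same noise for both images. The observations coincide when all $2\lfloor R_0/p\rfloor+1$ points of the line in the window are corrupted. The estimator then fails on at least one image. Hence $\rho^{2\lfloor R_0/p\rfloor+1}\le2\beta$.

For Part 3, we have $\|u_1\|_1=n/p$ and $\|\mathcal Fu_1\|_1=n$. Suppose that $u_1$ is a minimizer. Comparison with $v=0$ gives $\tau\le1/p$. Put $S=\|g-u_1\|_1=\|g-u_1\|_2^2$. Comparison with $v=g$ gives

$$S\le\tau\|\mathcal F(g-u_1)\|_1\le\tau n\sqrt S.$$

Thus $S/n^2\le1/p^2$. But $S/n^2$ tends to $\rho/2>1/p^2$ in probability. $\square$

Part 1 shows that the threshold in N2 is optimal. By Part 2, the radius must grow at least like $m\log(1/\beta)/(1-\rho)$ at high noise levels and small $\beta$. The regularizer in (6.1) is a multiple of the nuclear norm of the matrix of all periodic shifts of $v$. So Part 3 concerns the periodic form of the sparse plus low-rank model of [11, 16]. For $m=16$ it applies at $\rho=1\%$.

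The dictionary also gives pointwise denoising under Gaussian noise for arbitrary unknown equations, the setting discussed in Section 1 in connection with [17].

**Proposition 6.2.** *Let $0<\eta\le1$, and define $k,H,K$ by (3.4). Suppose that $y=u+\chi$ is observed on $B_{3K}$, where the $\chi(x)$ are independent standard Gaussian variables. Let $u$ be any real function with $a*u=0$ on $B_{3K-m}$ for some unknown nonzero filter $a$ of size $m$. With probability at least $1-\beta$, one linear program estimates $u(0)$ with error at most $2\eta\lambda_0$, where $\lambda_0=\sqrt{2\log(2H\#\mathcal D/\beta)}$.*

*Proof.* Choose $\varphi\in\eta\mathcal K_k$ to minimize $\max_{\psi\in\mathcal D_K}|(\psi*(\delta-\varphi)*y)(0)|$, and return $(\varphi*y)(0)$.

With probability at least $1-\beta$, we have $|\psi*\chi|\le\lambda_0$ on $B_k$ for all $\psi\in\mathcal D$. Take $\varphi^\circ$ and $\Phi$ as in Lemma 5.2. The objective at $\varphi^\circ$ is at most $H\lambda_0$. Hence $h=(\delta-\varphi)*u$ satisfies $|(\psi*h)(0)|\le2H\lambda_0$ for all $\psi\in\mathcal D_K$. It follows that $|h(0)|=|(\Phi*h)(0)|\le\eta\lambda_0$. The remaining error is $|(\varphi*\chi)(0)|\le\eta\lambda_0$. $\square$

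## 7. Conclusion

One vanishing channel of an unknown tight frame, on a window of polynomial size, is enough to remove randomly placed impulses at its center in polynomial time. This holds at every level below one when the noise law is known, and at every level below one half when the values are arbitrary. For such images, the failure of learning at high noise levels is therefore not inevitable.

The exponents produced by Lemma 4.1 are far from the lower bound in Proposition 6.1, and we do not propose Algorithm 3.1 for practical use. It remains open whether a radius nearly linear in $m$ can be reached in polynomial time. It is also open whether the factor $P^3$ in (5.6) can be reduced enough to allow a constant density of nonzero coefficients.

## A. Three Standard Results

**Theorem A.1** (Bloch; see [12, Chapter XII]). *There is an absolute constant $b_0>0$ with the following property. If $f$ is holomorphic on a disc with center $s$ and radius $r$, and $f'(s)\ne0$, then its image contains a disc of radius $b_0r|f'(s)|$.*

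**Theorem A.2** (Contraction principle [19, Theorem 4.12]). *Let $\mathcal B\subset\mathbb R^n$ be bounded, and let $\vartheta_i$ be independent uniform signs. Let $h_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $h_i(0)=0$. For every convex increasing $\Psi:\mathbb R_+\to\mathbb R_+$,*

$$\mathbb E\Psi\Big(\frac12\sup_{f\in\mathcal B}\Big|\sum_i\vartheta_ih_i(f_i)\Big|\Big)\le\mathbb E\Psi\Big(\sup_{f\in\mathcal B}\Big|\sum_i\vartheta_if_i\Big|\Big).$$

**Theorem A.3** (Hyperplane arrangements [13]). *For fixed $D$, an arrangement of $n$ hyperplanes in $\mathbb R^D$ has $O(n^D)$ faces of all dimensions. For rational hyperplanes, the faces and their sign vectors can be listed in polynomial time.*

## References

[1] P.K. Agarwal and J. Matoušek, On range searching with semialgebraic sets, *Discrete Comput. Geom.*, **11** (1994), 393–418.

[2] E. Arias-Castro, D.L. Donoho, and X. Huo, Near-optimal detection of geometric objects by fast multiscale methods, *IEEE Trans. Inf. Theory*, **51**:7 (2005), 2402–2425.

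[3] M. Bai, X. Zhang, and Q. Shao, Adaptive correction procedure for TVL1 image deblurring under impulse noise, *Inverse Probl.*, **32**:8 (2016), 085004.

[4] C. Bao, H. Ji, and Z. Shen, Convergence analysis for iterative data-driven tight frame construction scheme, *Appl. Comput. Harmon. Anal.*, **38**:3 (2015), 510–523.

[5] G. Binyamini and D. Novikov, Complex cellular structures, *Ann. of Math.*, **190**:1 (2019), 145–248.

[6] H. Cai, J.F. Cai, and J. You, Structured gradient descent for fast robust low-rank Hankel matrix completion, arXiv:2204.03316.

[7] J.F. Cai, H. Ji, Z. Shen, and G.B. Ye, Data-driven tight frame construction and image denoising, *Appl. Comput. Harmon. Anal.*, **37**:1 (2014), 89–105.

[8] X. Chen and A. De, Reconstruction under outliers for Fourier-sparse functions, arXiv:1907.04274.

[9] Yang Chen and C. Wu, Data-driven tight frame construction for impulsive noise removal, *J. Comput. Math.*, **40** (2022).

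[10] Yudong Chen, Incoherence-optimal matrix completion, *IEEE Trans. Inf. Theory*, **61**:5 (2015), 2909–2923.

[11] Yuxin Chen and Y. Chi, Robust spectral compressed sensing via structured matrix completion, *IEEE Trans. Inf. Theory*, **60**:10 (2014), 6576–6601.

[12] J.B. Conway, Functions of One Complex Variable I, 2nd ed., Springer, 1978.

[13] H. Edelsbrunner, J. O'Rourke, and R. Seidel, Constructing arrangements of lines and hyperplanes with applications, *SIAM J. Comput.*, **15**:2 (1986), 341–363.

[14] C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng, Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers, arXiv:1609.02247.

[15] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii, Adaptive denoising of signals with local shift-invariant structure, arXiv:1806.04028.

[16] K.H. Jin and J.C. Ye, Sparse and low-rank decomposition of a Hankel structured matrix for impulse noise removal, *IEEE Trans. Image Process.*, **27**:3 (2018), 1448–1461.

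[17] A. Juditsky and A. Nemirovski, Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities, *Appl. Comput. Harmon. Anal.*, **27**:2 (2009), 157–179.

[18] D. Kane, S. Karmalkar, and E. Price, Robust polynomial regression up to the information theoretic limit, in *IEEE Symposium on Foundations of Computer Science*, 2017.

[19] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[20] N. Natarajan, I.S. Dhillon, P. Ravikumar, and A. Tewari, Learning with noisy labels, in *Advances in Neural Information Processing Systems*, 2013.

[21] D.M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383.

[22] Y. Yomdin, $C^k$-resolution of semialgebraic mappings. Addendum to volume growth and entropy, *Israel J. Math.*, **57** (1987), 301–317.
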